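# Graph Matching Is Necessary for Improved Graph Clustering in Correlated Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs subsampled from one stochastic block model say more about its communities than either does alone, even when their vertex correspondence is hidden. The known ways of using this information first solve graph matching. We prove that this step cannot be bypassed. A polynomial-time black-box reduction turns any clustering algorithm that beats the single-graph tree benchmark by a constant into an algorithm that matches a constant fraction of the vertices, at an arbitrarily small relative cost in correlation. This holds for every fixed number of communities and bounded signal-to-noise ratio, at every vanishing edge density and every correlation. Above the information-theoretic threshold for exact matching, the reduction recovers the whole correspondence and preserves the success probability. For two communities, crossing the Kesten–Stigum threshold with the help of a second graph is therefore as hard as matching the graphs. We also extract partial matchings from improvements in almost exact and exact community recovery.

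## I. Introduction

The stochastic block model (SBM) [1] is the standard test case for graph clustering. Each of $n$ vertices receives one of $k$ hidden labels, and two vertices are joined with probability $p$ if their labels agree and $q$ otherwise. Much is known about what one such graph reveals. For $k=2$, for example, a labeling correlated with the truth can be found exactly when a signal-to-noise ratio exceeds one. This is the Kesten–Stigum (KS) threshold [2]–[5].

A second, correlated graph can move such limits even if its vertices are anonymized. Rácz and Sridhar [7] showed this for two communities, and Yang and Chung [8] for many. Both use a two-step procedure: recover the vertex correspondence, then cluster the union of the graphs. No efficient algorithm is known for the first step when the correlation is low.

One would like to skip that step. The labels consist of $O(n)$ bits and the correspondence of about $n\log n$ bits. This seems to leave room for an algorithm that collects weak evidence from many candidate alignments without identifying any of them. Can an efficient algorithm profit from the second graph where matching is intractable?

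We show that it cannot beat the natural single-graph benchmark there. Any algorithm that beats it gives away the correspondence through its response to small changes of the input. We make no assumption on how the algorithm works and use no hardness conjecture.

### A. Correlated Stochastic Block Models

We use the model of [6]. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[k]$, and $G\sim\mathrm{SBM}(n,p,q,k)$ is a parent graph with these labels. Each of $G_1$ and $G_2'$ keeps every edge of $G$ independently with probability $s$. Renaming each vertex $v$ of $G_2'$ as $\pi_*(v)$, for a uniformly random permutation $\pi_*$, gives $G_2$. We call $(G_1,G_2)$ an *$s$-instance*.

The signal-to-noise ratio of $G_1$ is
$$\lambda(s)=\frac{ns(p-q)^2}{k\,(p+(k-1)q)},\tag{1}$$
and that of the aligned union is $\lambda(2s-s^2)$. The KS threshold is $\lambda=1$. For a labeling $\hat\sigma$ of $G_1$ and a map $\hat\pi:[n]\to[n]$, let
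$$\mathrm{acc}(\hat\sigma)=\max_{\phi\in S_k}\frac{|\{v:\phi(\hat\sigma_v)=\sigma_v\}|}{n},\qquad \mathrm{ov}(\hat\pi)=\frac{|\{v:\hat\pi(v)=\pi_*(v)\}|}{n}.$$

### B. Related work and our contribution

The threshold for exact matching was found in [7], [8]. Gaudio, Rácz and Sridhar [9] determined the threshold for exact recovery of two communities, and Rácz and Zhang [10] extended it to more graphs. These papers show that *exact* matching can be unnecessary, but their estimators still match almost all vertices. It is conjectured in [9] that a second graph also helps in weak, partial and almost exact recovery.

Efficient matching is one of the open problems of [8]. Building on [11], Chai and Rácz [12] solved it for two communities of logarithmic degree when $s^2$ exceeds Otter's constant, about $0.338$. Community labels have been used to match at high correlation [13], and to detect correlation below Otter's constant [15]. On the negative side, Chen, Ding, Gong and Li [14] proved low-degree lower bounds for detection at bounded degree. Li [16] derived further hardness statements from the low-degree conjecture.

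The positive results above do not show that matching is needed. The negative results concern a restricted class of algorithms or rest on a conjecture. To our knowledge, we give the first reduction from graph matching to improved clustering. It is unconditional, so it applies wherever the computational threshold for matching turns out to lie.

Several ingredients come from elsewhere:

- Decoding a function through its influences after adding noise is standard in hardness of approximation [20].
- Our calibration step is the energy-increment argument behind regularity lemmas and multicalibration [21], [22].
- Removing one vertex to obtain a tree recursion is the cavity method [23]. A comparison with trees for first-order algorithms appears in [24].
- Iterative correction of a noisy matching follows [25], [26].

The new step is to run the cavity recursion on an arbitrary algorithm, treating its discrete derivatives as the messages.

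## II. Main Result

Throughout, $k\ge2$, $\Lambda\ge1$ and $\eta>0$ are fixed, while $p,q,s$ may depend on $n$. We write $\wedge$ and $\vee$ for minimum and maximum. We assume
$$p\ne q,\qquad p\vee q=o(1),\qquad \Lambda^{-1}\le p/q\le\Lambda,\qquad s':=(1+\eta)s\le1.\tag{2}$$

A *clustering algorithm* $\mathcal A$ is any randomized map from pairs of graphs to labelings. A *reduction* is a randomized polynomial-time algorithm that may call $\mathcal A$ at unit cost.

### A. Partial graph matching

The benchmark is the usual broadcast tree. Its root has a uniform label. A vertex with label $i$ independently has $\mathrm{Poisson}(nsp/k)$ children with label $i$, and $\mathrm{Poisson}(nsq/k)$ children with each other label.

The observation $O_t$ consists of the tree down to depth $t$ and the labels at depth $t$. Let $a_t(s)$ be the largest probability of guessing the root label from $O_t$. It is nonincreasing in $t$. When $\mathcal A$ is run on an $s$-instance, define the event
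$$\mathrm{Gain}=\{\mathrm{acc}(\mathcal A(G_1,G_2))\ge a_t(s)+\delta\}.\tag{3}$$

**Theorem 1** (A gain yields a partial matching). *Fix $t\ge1$ and $\delta,\gamma\in(0,1)$. Assume (2) and $\lambda(s)\le\Lambda$. There are a constant $c>0$ and a reduction such that the following holds for all large $n$ and every $\mathcal A$. If $\mathbb P(\mathrm{Gain})\ge\gamma$, then on an $s'$-instance the reduction outputs a permutation with $\mathbb E\,\mathrm{ov}(\hat\pi)\ge c$.*

The average degree may be bounded or polynomial in $n$, and $s$ may tend to zero at any rate.

### B. Exact graph matching

**Theorem 2** (A gain yields the exact matching). *Fix $t\ge1$ and $\delta,\varepsilon\in(0,1)$. Assume (2), $\lambda(s)\le\Lambda$ and*
$$ns'^2\,\frac{p+(k-1)q}{k}\ge(1+\varepsilon)\log n.\tag{4}$$
*There is a reduction whose output on an $s'$-instance satisfies, for every $\mathcal A$,*
$$\mathbb P(\hat\pi=\pi_*)\ge\mathbb P(\mathrm{Gain})-o(1).$$

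**Remark 1** (The gain is all or nothing). Condition (4) is sharp, since exact matching is impossible when $1+\varepsilon$ is replaced by $1-\varepsilon$ and the inequality is reversed [8, Theorem 2]. Under (4), suppose that some polynomial-time algorithm achieves any constant gain with high probability. Then on $s'$-instances one can efficiently do everything that an efficient algorithm told $\pi_*$ can do.

### C. Weak and partial community recovery

For $k=2$, *weak recovery* means that $\mathrm{acc}\ge\frac12+\delta$ with probability $1-o(1)$, for some constant $\delta>0$.

**Corollary 3** (Crossing the KS threshold). *Let $k=2$. Assume (2), (4) and $\limsup\lambda(s)<1$.*

1. *If weak recovery from $s$-instances is possible in polynomial time, then so is exact matching of $s'$-instances.*
2. *Suppose that $\liminf\lambda(2s-s^2)>1$ and $nsp=n^{o(1/\log\log n)}$. If exact matching of $s$-instances is possible in polynomial time, then so is weak recovery from $s$-instances.*

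Part 2 is the two-step procedure, and its degree restriction comes only from the single-graph algorithm we cite. In that range the two problems are polynomial-time equivalent, up to the factor $1+\eta$ in $s$.

**Corollary 4** (Bounded degree). *Let $k=2$, $p=a/n$ and $q=b/n$, with distinct constants $a,b>0$ and fixed $s\in(0,1)$. Suppose that a polynomial-time algorithm on $s$-instances exceeds the optimal single-graph accuracy by a constant, with probability bounded away from zero. Then for every fixed $s'\in(s,1]$, a polynomial-time algorithm achieves $\mathbb E\,\mathrm{ov}=\Omega(1)$ on $s'$-instances.*

### D. Almost exact and exact community recovery

When $\lambda(s)$ diverges, few vertices need help from the second graph, and our conclusions are correspondingly weaker. Let $e_*$ be the least error probability in guessing $\sigma_1$ from the first graph of an $s'$-instance together with all the other labels.

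**Theorem 5** (Almost exact recovery). *Fix $\delta\in(0,1)$. Assume (2) and $1\le\lambda(s)=o(\log n)$. There are a constant $C$ and a reduction such that the following holds for large $n$. If $\mathbb E[1-\mathrm{acc}(\mathcal A)]\le(1-\delta)e_*$ on $s$-instances, then on an $s'$-instance the reduction outputs a permutation with*
$$\mathbb E\,\mathrm{ov}(\hat\pi)\ge e^{-C\lambda(s)}=n^{-o(1)}.$$

For diverging $\lambda$, this one-vertex testing problem determines the optimal single-graph error exponent [27].

The last result concerns the scaling of [8]: $m=n/k$, $p=\alpha\log m/m$ and $q=\beta\log m/m$, with constants $\alpha>\beta>0$ and $s\in(0,1)$. Put $\theta=s(\sqrt\alpha-\sqrt\beta)^2$. If $\theta<1$, then $G_1$ leaves about $n^{1-\theta}$ labels undetermined.

**Theorem 6** (Exact recovery). *In this scaling, suppose that $\theta<1$ and that $\mathrm{acc}(\mathcal A)=1$ with probability $1-o(1)$ on $s$-instances. Given an $s$-instance, a reduction making $n^2+1$ calls outputs a map $\hat h$ from the vertices of $G_2$ to those of $G_1$ such that*
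$$\mathbb E\,|\{v:\hat h(\pi_*(v))=v\}|\ge n^{1-\theta-o(1)}.$$

A blind guess identifies one vertex on average. Theorem 6 needs no increase in $s$ and does not assume that exact matching is feasible.

## III. Outline of Proof

### A. Notation

Constants $C,c$ depend only on the fixed parameters, and $o(1)$ terms are uniform over algorithms.

Set $\rho=(1+\eta)^{-1/(t+1)}$ and $s_\ell=s\rho^{-\ell}$ for $0\le\ell\le t+1$. To *thin* a pair of graphs is to keep each edge of each graph independently with probability $\rho$. Let $\mathbf G_{t+1}$ be the input, and obtain $\mathbf G_\ell$ by thinning $\mathbf G_{\ell+1}$. Then $\mathbf G_\ell$ is an $s_\ell$-instance with the same $\sigma$ and $\pi_*$. The increase in $s$ barely changes the benchmark.

**Lemma 7.** *We have $a_t(s')\le a_t(s)+C\sqrt\eta$, where $C$ depends only on $k,t,\Lambda$.*

In the rest of this section, $\mathbf G=(G_1,G_2)$ is one of $\mathbf G_1,\dots,\mathbf G_t$, and $\bar s\le\rho$ is its parameter. We view $\mathbf G$ as the disjoint union of two edge sets. For a possible edge $e$ of either graph, put
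$$\nabla_ef(\mathbf G)=f(\mathbf G+e)-f(\mathbf G-e).$$
This does not depend on whether $e$ is present. The symbol $\nabla_{vx}$ always refers to the edge $vx$ of $G_1$. On $\mathbb R^n$ we use $\langle g,h\rangle=\frac1n\sum_xg_xh_x$ and the associated norm.

The *star* of $v$ is $X=(X_x)_{x\ne v}$, where
$$X_x=\big(\mathbf 1\{vx\in G_1\},\ \mathbf 1\{\pi_*(v)\pi_*(x)\in G_2\}\big).$$
The *rest* $\mathcal R$ consists of $v$, $\pi_*$, the other labels $\sigma_{-v}$, and all edges outside the star. Let $\mu(Q,R)$ be the product law on stars with
$$\mathbb P(X_x=11)=\bar s^2Q_x,\quad \mathbb P(X_x=10)=\bar s(1-\bar s)Q_x,\quad \mathbb P(X_x=01)=\bar s(1-\bar s)R_x.\tag{5}$$
Call it *admissible* if all $Q_x$ and $R_x$ are at least $(p\wedge q)/2$ and within $2|p-q|$ of $q$.

Given $\mathcal R$, the label $\sigma_v$ is uniform. Given also $\sigma_v=i$, the star has the admissible law $\mu_i$ with $Q_x=R_x=q+(p-q)\mathbf 1\{\sigma_x=i\}$.

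### B. Finding a partner through its influence

Call $f$ *smoothed* if $f(\mathbf G)$ is the probability of some outcome of a procedure run on a thinning of $\mathbf G$. Put $K=\rho/(1-\rho)$.

**Lemma 8.** *If $f$ is smoothed, then $\sum_{e\in\mathbf G}(\nabla_ef)^2\le K$ for every input. For any $v$, the vector $g$ with $g_v=0$ and $g_x=\sqrt{n\bar sq}\,\nabla_{vx}f$ satisfies*
$$\mathbb E\|g\|^2\le C,\qquad \mathbb E\sum_{e\in\mathbf G}\|\nabla_eg\|^2\le C.$$

To break the symmetry between labels, procedures may receive *advice*: $L$ independent uniform vertices with their true labels. Let $f_{v,b}$ be smoothed functions using such advice, where $b$ ranges over a fixed finite set $\mathcal Y$. The advice is held fixed when we average over the thinning. The influence of the true partner of $v$ is
$$\mathrm{Inf}_v=\sum_{b}\ \sum_{e\in G_2:\ \pi_*(v)\in e}(\nabla_ef_{v,b})^2.\tag{6}$$

The *influence decoder* draws the advice vertices and guesses their labels. For each $v$, it selects a pair $(b,e)$ with $e\in G_2$ with probability $(\nabla_ef_{v,b})^2/(2K|\mathcal Y|)$. It then takes a random endpoint of $e$ as $\hat\pi(v)$. With the remaining probability, $\hat\pi(v)$ is arbitrary.

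Sampling gives all the required values within $n^{-4}$, with exponentially small failure probability. Hence
$$\mathbb P(\hat\pi(v)=\pi_*(v)\mid\sigma,\pi_*,\mathbf G)\ge\frac{\mathbb E[\mathrm{Inf}_v\mid\sigma,\pi_*,\mathbf G]}{4K|\mathcal Y|k^L}-O(n^{-2}).\tag{7}$$

### C. Changing the law of one star

An algorithm can gain while ignoring the partner of $v$ when it labels $v$. For example, it could use $G_2$ only to label the neighbors of $v$. The next two lemmas show that such indirect knowledge is visible in the derivatives $\nabla_{vx}f$.

**Lemma 9.** *Let $\mu=\mu(Q,R)$ and $\mu'=\mu(Q',R')$ be admissible, and let $h$ be a function of the star with values in a Euclidean space.*

*(a) $\mathbb E_\mu(d\mu'/d\mu)^4\le C$. In particular, $\mathbb E_{\mu'}\|h-\mathbb E_\mu h\|\le C\,\mathrm{Var}_\mu(h)^{1/2}$. This part also holds for $\bar s=s'$.*

*(b) $d_{\rm TV}(\mu,\mu')^2\le\frac{C}{n(p-q)^2}\sum_x[(Q_x-Q'_x)^2+(R_x-R'_x)^2]$.*

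*(c) $\mathrm{Var}_\mu(h)\le C\,\mathbb E_\mu\sum_e\|\nabla_eh\|^2$, where the sum is over the edges present in the star.*

**Lemma 10.** *For $\mu,\mu'$ as above and a real function $f$ of the star, put*
$$I=\sum_{e\in G_2:\,\pi_*(v)\in e}(\nabla_ef)^2,\qquad Z=\bar s\sum_x(Q'_x-Q_x)\nabla_{vx}f.$$
*Then*
$$|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le C(\mathbb E_\mu I)^{1/2}+C(\mathbb E_\mu|Z|)^{1/2}(\mathbb E_\mu Z^2)^{1/4}.$$

Without the assumption $\lambda(s)\le\Lambda$, both lemmas hold with $C$ replaced by $e^{C(1+\lambda(s))}$.

### D. Descending the tree

A *$(\mathcal Y,L)$-labeler* is an algorithm that receives an instance and advice of length $L$, and outputs $y\in\mathcal Y^n$. Let $J_y$ be the empirical law of $(\sigma_x,y_x)$.

Let $\mathcal K_j$ be the set of joint laws of the root label and a randomized $\mathcal Y$-valued function of $O_j$, in the tree with parameter $s'$. This set is convex and compact, and its alphabet will be clear from context. The quantity
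$$\Delta_j(y)=\min_{J\in\mathcal K_j}\|J_y-J\|_1$$
measures how far $y$ outperforms the tree of depth $j$.

The *calibration* of $y$ is $M_x(i)=J_y(i\mid y_x)$. It defines admissible laws
$$\nu_i=\mu(Q,R),\qquad Q_x=q+(p-q)M_x(i),\quad R_x=q.\tag{8}$$

**Lemma 11.** *Fix $\sigma,y,v$. Draw $i$ uniformly and $X\sim\nu_i$, and apply any randomized rule with finitely many outputs to $X$. The joint law of $i$ and the output is within $\ell^1$ distance $C\sqrt{\Delta_j(y)}+o(1)$ of $\mathcal K_{j+1}$. The constant $C$ does not depend on the alphabets.*

To preserve success probabilities, we work on an arbitrary event $\mathcal B$ determined by $(\mathbf G_{t+1},\pi_*)$. After thinning, such an event hardly depends on one star.

**Lemma 12.** *Let $\psi=\mathbb P(\mathcal B\mid\sigma,\pi_*,\mathbf G)$, and let $v$ be uniform. There is an $\mathcal R$-measurable $\bar\psi\in[0,1]$ with $\mathbb E|\psi-\bar\psi|\le C/\sqrt n$.*

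The central lemma says that a labeler which beats the tree either reveals the matching or yields a labeler which beats a shallower tree.

**Lemma 13** (Descent). *Fix $0\le\ell<t$, $\mathcal Y$, $L$ and $\delta,\gamma\in(0,1)$. There are constants $c,\delta',\gamma'>0$, a fixed pair $(\mathcal Y',L')$, and two reductions with the following property for large $n$ and every $\mathcal B$. Suppose that the reductions call a $(\mathcal Y,L)$-labeler whose output $y$ on $\mathbf G_\ell$ satisfies*
$$\mathbb P(\mathcal B,\ \Delta_{t-\ell}(y)\ge\delta)\ge\gamma.$$
*Then at least one of the following holds.*

*(i) The first reduction, run on $\mathbf G_{\ell+1}$ without advice, outputs a map with $\mathbb E[\mathbf 1_{\mathcal B}\,\mathrm{ov}(\hat\pi)]\ge c$.*

*(ii) The second is a $(\mathcal Y',L')$-labeler whose output $y'$ on $\mathbf G_{\ell+1}$ satisfies $\mathbb P(\mathcal B,\ \Delta_{t-\ell-1}(y')\ge\delta')\ge\gamma'$.*

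*The exponents of their running times are absolute constants.*

The tree of depth zero reveals the root label, so no labeler beats it. Alternative (i) must therefore occur within $t$ steps. Appendix B turns this into Theorem 1.

### E. From partial to exact matching

The errors of the partial matching can depend on the graphs in an arbitrary way, so the correction step must work for all starting points at once. Let $A,B$ be the adjacency matrices of an $s'$-instance, and put
$$W(\tau,\phi)=\sum_{u,x}A_{ux}B_{\tau(u)\phi(x)}.$$
Maximizing over permutations $\tau$ is a linear assignment problem.

**Lemma 14.** *Assume (2) and (4), and fix $\kappa>0$. With probability $1-o(1)$, both of the following hold.*

1. *From every permutation $\phi$ with $\mathrm{ov}(\phi)\ge\kappa$, the iteration $\phi\leftarrow\arg\max_\tau W(\tau,\phi)$ reaches $\pi_*$ within $\lceil\log_2n\rceil+1$ steps and stays there.*
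2. *The permutation $\pi_*$ is the unique maximizer of $W(\tau,\tau)$.*

Appendix C proves this lemma and Theorem 2. Theorem 5 needs a single application of Lemma 10. Theorem 6 uses a different perturbation, which deletes one vertex from each graph.

## IV. Conclusion and Open Problems

At bounded signal-to-noise ratio, any method that clusters better than the single-graph tree benchmark contains a graph matching algorithm. Where exact matching is feasible, the two-step procedure of [7], [8] therefore loses only a polynomial factor in time and an arbitrarily small relative amount of correlation. Three questions remain.

- **Full matching from exact community recovery.** Theorem 6 identifies polynomially many vertices. We do not know whether an algorithm for exact recovery always yields almost all of $\pi_*$.
- **A smaller benchmark for many communities.** For large $k$, reconstruction on the tree is possible below the KS threshold, so $a_t(s)$ can exceed the accuracy of all known efficient single-graph algorithms. Theorem 1 says nothing about improvements inside this gap.
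- **Quantitative losses.** The running time is $n^{O(t)}$, and the constants deteriorate with $k$ and $1/\eta$. It would be useful to allow growing $k$, as in [8], and to take $\eta=0$.

## Appendix A: Proofs of Lemmas 7–12

We repeatedly use $ns(p-q)^2/(p\wedge q)\le C\lambda(s)$, which follows from (1) and (2).

### A. Proof of Lemma 7

Mark each edge of the $s'$-tree as kept with probability $s/s'$. The component of the root is an $s$-tree. Let $O_j^+$ be the observation of the $s'$-tree together with its marks, and let $O_j$ be the resulting observation of the $s$-tree. Write $P^+$ and $P$ for the corresponding posteriors of the root label. Put $\epsilon_j=\mathbb E\|P^+-P\|_1^2$, so that $\epsilon_0=0$.

Given root label $i$, the children of the root, each carrying its own $O_j^+$, form a Poisson process. Relative to the law of $O_j^+$, its intensity is $ns(q+(p-q)P^+(i))$ for kept children and $\eta ns(q+(p-q)P^+(i))$ for the others.

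Replace $P^+(i)$ by $P(i)$ in the first intensity and by $0$ in the second. In this modified model, the conditional law of $O^+_{j+1}$ given $O_{j+1}$ does not depend on $i$. So the conditional mutual information between the root label and $O_{j+1}^+$, given $O_{j+1}$, is at most the average Kullback–Leibler divergence between the two processes.

For Poisson intensities $f$ and $g$, this divergence is at most $\int(f-g)^2/g$. Here that is at most $ns(p-q)^2(\epsilon_j+\eta)/(p\wedge q)$. Pinsker's inequality gives $\epsilon_{j+1}\le C(\epsilon_j+\eta)$. Finally, $a_t(s')-a_t(s)\le\sqrt{\epsilon_t}$. ∎

### B. Proof of Lemma 8

Fix $\mathbf G$, and let $F\in[0,1]$ be the probability of the outcome as a function of the thinning coins. In the $\rho$-biased Fourier basis, distinct $e,e'\in\mathbf G$ satisfy
$$\nabla_ef=\sqrt K\,\hat F(\{e\}),\qquad \nabla_e\nabla_{e'}f=K\hat F(\{e,e'\}).$$
Also $\nabla_e\nabla_ef=0$. By Parseval's identity,
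$$\sum_{e\in\mathbf G}(\nabla_ef)^2\le K,\qquad\sum_{e,e'\in\mathbf G}(\nabla_e\nabla_{e'}f)^2\le2K^2.$$

Given everything else, $vx\in G_1$ has probability at least $\bar s(1-\bar s)(p\wedge q)\ge\bar sq/C$. Hence any $Y_x\ge0$ that does not depend on this edge satisfies
$$\bar sq\sum_x\mathbb EY_x\le C\,\mathbb E\sum_{x:\,vx\in G_1}Y_x.$$
Apply this to $Y_x=(\nabla_{vx}f)^2$ and to $Y_x=\sum_{e\in\mathbf G}(\nabla_e\nabla_{vx}f)^2$. ∎

### C. Proof of Lemma 9

Write the likelihood ratio of coordinate $x$ as $1+\xi_x$. By (5), $\mathbb E_\mu\xi_x=0$, $|\xi_x|\le C$, and
$$\mathbb E_\mu\xi_x^2\le\frac{C\bar s}{q}\big[(Q_x-Q_x')^2+(R_x-R_x')^2\big]\le\frac{C\lambda(s)}n.$$
Thus $\prod_x\mathbb E_\mu(1+\xi_x)^4\le e^{C\lambda(s)}$. Together with Cauchy–Schwarz, this proves (a). The Kullback–Leibler divergence is at most $\sum_x\mathbb E_\mu\xi_x^2$, so Pinsker's inequality proves (b).

For (c), let $h_{ab}$ denote $h$ with $X_x$ set to $ab$. The Efron–Stein inequality gives $\mathrm{Var}_\mu(h)\le\sum_x\mathbb E_\mu\|h-h_{00}\|^2$. The states $10$ and $01$ contribute terms of the required form. For the state $11$, use
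$$\|h_{11}-h_{00}\|^2\le2\|h_{11}-h_{10}\|^2+2\|h_{10}-h_{00}\|^2$$
and $\mathbb P(X_x=11)\le C\,\mathbb P(X_x=10)$. ∎

### D. Proof of Lemma 10

Interpolate linearly from $(Q,R)$ to $(Q',R')$. Every intermediate law is admissible; write $\mathbb E'$ for expectation under one of them. For coordinate $x$, put $h_x^1=f_{11}-f_{10}$ and $h_x^0=f_{01}-f_{00}$. By (5),
$$\partial_{Q_x}\mathbb E'f=\bar s\,\mathbb E'(f_{10}-f_{00})+\bar s^2\,\mathbb E'h_x^1,\qquad \partial_{R_x}\mathbb E'f=\bar s(1-\bar s)\,\mathbb E'h_x^0.$$

The derivative $\nabla_{vx}f$ equals $f_{10}-f_{00}$, plus $h_x^1-h_x^0$ if the second bit of $X_x$ is one. That bit is one with probability at most $\bar s$, independently of $h_x^0$ and $h_x^1$. So the derivative along the interpolation differs from $\mathbb E'Z$ by at most
$$C|p-q|\sum_x\mathbb E'\big[\bar s^2|h_x^1|+\bar s|h_x^0|\big]\le C\bar s|p-q|\sqrt n\,\Big(\sum_x\mathbb E_\mu\big[\bar s(h_x^1)^2+(h_x^0)^2\big]\Big)^{1/2}.$$
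Here we used Lemma 9(a) and Cauchy–Schwarz. On the other hand,
$$\mathbb E_\mu I=\sum_x\big[\bar s^2Q_x\,\mathbb E_\mu(h_x^1)^2+\bar s(1-\bar s)R_x\,\mathbb E_\mu(h_x^0)^2\big].$$
The error is therefore at most
$$C\big(n\bar s(p-q)^2/q\big)^{1/2}(\mathbb E_\mu I)^{1/2}\le C(\mathbb E_\mu I)^{1/2}.$$

Finally, let $\mathcal L$ be the density of the intermediate law with respect to $\mu$. Hölder's inequality gives
$$\mathbb E_\mu[|Z|\mathcal L]\le(\mathbb E_\mu|Z|)^{1/2}(\mathbb E_\mu Z^2)^{1/4}(\mathbb E_\mu\mathcal L^4)^{1/4}.$$
Apply Lemma 9(a) and integrate along the interpolation. ∎

### E. Proof of Lemma 11

For any two laws on $[k]\times\mathcal Y$, the triangle inequality gives
$$\sum_bJ(b)\sum_i|J(i\mid b)-J'(i\mid b)|\le2\|J-J'\|_1,\tag{9}$$
with conditional laws on null events chosen arbitrarily.

Choose $J\in\mathcal K_j$ at distance $\Delta=\Delta_j(y)$ from $J_y$. We use $O_{j+1}$ to simulate a star whose law is close to $\nu_i$, without knowing the root label $i$.

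Apply the rule that realizes $J$ to the subtree of each child of the root. Given $i$, the numbers of children with outputs $b\in\mathcal Y$ are independent Poisson variables with means
$$ns'J(b)\big(q+(p-q)J(i\mid b)\big).$$

For each $b$, declare as many vertices $x\ne v$ with $y_x=b$ as possible to be *served*, up to $\lfloor nJ(b)\rfloor$ of them. At most $n\Delta+|\mathcal Y|$ are unserved. Put $M'_x(i)=J(i\mid y_x)$ for served $x$, and $M'_x(i)=0$ otherwise. By (9),
$$\frac1n\sum_{x\ne v}(M_x(i)-M'_x(i))^2\le3\Delta+o(1).$$

Assign each child with output $b$ to at most one served vertex of class $b$, choosing each with probability $\bar s/(ns'J(b))$. Give each unserved vertex a fresh $\mathrm{Poisson}(\bar sq)$ count. The resulting counts are independent and Poisson, with means $\bar sq+\epsilon_x$, where $\epsilon_x=\bar s(p-q)M_x'(i)$.

Now generate $X_x$ as follows.

- If the count at $x$ is positive, set the first bit to one. Otherwise, set it to zero with probability $(1-\bar sq)e^{\bar sq}\le1$, and to one with the remaining probability.
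- If the first bit is one, the second bit is one with probability $\bar s$. If not, it is one with probability $\bar s(1-\bar s)q/(1-\bar sq)$.

The simulated star has law $\mu(Q',R')$, where
$$Q'_x=\frac{1-(1-\bar sq)e^{-\epsilon_x}}{\bar s}=q+(p-q)M'_x(i)+o(|p-q|),\qquad R'_x=qe^{-\epsilon_x}=q+o(|p-q|).$$
This law is admissible. By Lemma 9(b), it is within $C\sqrt\Delta+o(1)$ of $\nu_i$ in total variation. Applying the given rule to the simulated star produces an element of $\mathcal K_{j+1}$. ∎

### F. Proof of Lemma 12

Let $X^+$ be the star of $v$ in $\mathbf G_{t+1}$, and put $\chi=\mathbb P(\mathcal B\mid\mathcal R,X^+)$. Given $\mathcal R$, the edges of $\mathbf G_{t+1}$ outside the star are independent of $(\sigma_v,X^+,X)$. Hence $\psi=\mathbb E[\chi\mid\mathcal R,\sigma_v,X]$.

Set $\bar\psi=\mathbb E[\chi\mid\mathcal R,\sigma_v=1]$. Lemma 9(a), at parameter $s'$, gives
$$\mathbb E|\psi-\bar\psi|\le\mathbb E|\chi-\bar\psi|\le C\big(\mathbb E\,\mathrm{Var}(\chi\mid\mathcal R,\sigma_v)\big)^{1/2}.$$

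Condition on $\sigma$ and $\pi_*$. The states of different vertex pairs in $\mathbf G_{t+1}$ are then independent. Let $\mathbf 1_{\mathcal B}=\sum_TF_T$ be the orthogonal Hoeffding decomposition, indexed by sets $T$ of pairs.

In passing to $\mathbf G$, both possible edges at a pair are erased with probability at least $(1-\rho)^2$, independently of its state. Conditioning on the thinned state therefore multiplies the squared $L^2$ norm of a centered function by at most $\vartheta=1-(1-\rho)^2<1$. Applying this at each pair outside the star, and averaging over $v$, gives
$$\mathbb E\,\mathrm{Var}(\chi\mid\mathcal R,\sigma_v)\le\frac1n\sum_T\mathbb EF_T^2\sum_{v:\ \deg_T(v)>0}\vartheta^{|T|-\deg_T(v)}.$$
At most three vertices have $\deg_T(v)>|T|/2$. The inner sum is thus at most $3+2|T|\vartheta^{|T|/2}\le C$. Since $\sum_T\mathbb EF_T^2\le1$, the lemma follows. ∎

## Appendix B: Proof of Theorem 1

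### A. Proof of Lemma 13

Write $\mathbf G=\mathbf G_{\ell+1}$, $\bar s=s_{\ell+1}$ and $j=t-\ell$. Let $v$ be an independent uniform vertex. For a function $U$ on $[k]\times\mathcal Y$, write $U\cdot J=\sum_{i,b}U(i,b)J(i,b)$.

**Step 1: A linear witness.** Let $\mathcal U$ be the finite set of functions $U$ with values in $\frac\delta4\mathbb Z\cap[-3,3]$.

If $\Delta_j(y)\ge\delta$, some function bounded by one separates $J_y$ from $\mathcal K_j$ with margin $\delta$. Subtract its maximal pairing with $\mathcal K_j$ and round down to obtain an element of $\mathcal U$. By the pigeonhole principle, one fixed $U\in\mathcal U$ satisfies
$$U\cdot J\le0\ \text{ for all }J\in\mathcal K_j,\qquad\mathbb P(\mathcal B,\ U\cdot J_y\ge3\delta/4)\ge\gamma/|\mathcal U|.$$
Both reductions choose $U$ at random. This costs a factor $|\mathcal U|$, and we analyze the good choice.

After running the labeler, estimate $U\cdot J_y$ from additional advice vertices, and *accept* if the estimate is at least $\delta/2$. With a constant total advice length $L'$, the estimate is within $\delta/4$ except with an arbitrarily small constant probability. When it is this accurate, acceptance implies $U\cdot J_y>0$, and $U\cdot J_y\ge3\delta/4$ implies acceptance. So we can ensure
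$$\mathbb E[\mathbf 1_{\mathcal B}\mathbf 1_{\rm accept}\,U\cdot J_y]\ge\Gamma:=\frac{\delta\gamma}{2|\mathcal U|}.$$

Let $f_{v,b}$ be the probability, given $\mathbf G$ and the advice, that this procedure accepts on a thinning of $\mathbf G$ and has $y_v=b$. These functions are smoothed. So is $f_\circ=\sum_bf_{v,b}$, which does not depend on $v$.

Given $(\sigma,\pi_*,\mathbf G)$, the event $\mathcal B$ is independent of the advice and of all later coins. With $\psi$ as in Lemma 12, we obtain
$$\mathbb E\Big[\psi\sum_bU(\sigma_v,b)f_{v,b}\Big]\ge\Gamma.\tag{10}$$
The first reduction is the influence decoder for the functions $f_{v,b}$.

**Step 2: A labeler built from derivatives.** Let $g^{v,b}$ be the vector that Lemma 8 associates with $f_{v,b}$ and $v$. Let $T$ and $N_0$ be constants to be chosen.

Draw independent uniform triples $(v_h,b_h,\tau_h)\in[n]\times\mathcal Y\times[-T,T]$ for $h\le N_0$. Draw $N$ uniformly from $\{0,\dots,N_0-1\}$. Put
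$$z^h_x=\mathbf 1\{g_x^{v_h,b_h}>\tau_h\},\qquad y'_x=(z_x^1,\dots,z_x^N,0,\dots,0)\in\mathcal Y'=\{0,1\}^{N_0}.$$
The second reduction outputs $y'$. Estimating the values of $f$ within $n^{-4}$ changes an expected $o(1)$ fraction of the bits, because the thresholds are uniform. We may therefore analyze the exact $y'$.

Let $M$ be the calibration of $y'$, and put $r_x^i=\mathbf 1\{\sigma_x=i\}-M_x(i)$. The vector $M(i)$ is the orthogonal projection of the indicator of community $i$ onto the functions of $y'$. Adding the bit $z^{N+1}$ increases $\|M(i)\|^2$ by at least $\langle r^i,z^{N+1}\rangle^2$. Since $\|M(i)\|^2\le1$,
$$\mathbb E\langle r^i,z^{N+1}\rangle^2\le1/N_0.$$

The average of $2T\mathbf 1\{g_x>\tau\}-T$ over $\tau$ is $g_x$ clipped to $[-T,T]$, which is within $g_x^2/T$ of $g_x$. Also $\langle r^i,\mathbf 1\rangle=0$ and $|r_x^i|\le1$. By Lemma 8, for all $i$ and $b$,
$$\mathbb E|\langle r^i,g^{v,b}\rangle|\le\frac{2T|\mathcal Y|}{\sqrt{N_0}}+\frac CT=:\zeta.\tag{11}$$
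We can make $\zeta$ any small constant. The constants $C$ below do not depend on $T$ or $N_0$.

**Step 3: Making the calibration independent of the star.** Resample $(\sigma_v,X)$ conditionally on $\mathcal R$, keeping the advice vertices and the random choices of Step 2. Tildes denote objects computed from the resampled instance.

The vertex $v$ is an advice vertex with probability $O(1/n)$. We discard this event, which changes each bounded expectation below by $o(1)$. Outside it, resampling leaves the advice unchanged.

Every edge belongs to two stars. Lemmas 8 and 9(a),(c) therefore give, for each $h$,
$$\mathbb E\|g^{v_h,b_h}-\tilde g^{v_h,b_h}\|\le C\Big(\frac2n\,\mathbb E\sum_{e\in\mathbf G}\|\nabla_eg^{v_h,b_h}\|^2\Big)^{1/2}\le\frac C{\sqrt n}.$$
A uniform threshold separates $g_x$ from $\tilde g_x$ with probability at most $|g_x-\tilde g_x|/(2T)$. Thus $y'$ and $\tilde y'$ differ at an expected $o(1)$ fraction of the vertices. By (9), $\mathbb E\|M(i)-\tilde M(i)\|^2=o(1)$.

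By Cauchy–Schwarz, (11) remains true up to $o(1)$ when $M$ is replaced by $\tilde M$ in the definition of $r^i$.

**Step 4: Replacing the law of the star.** Condition on $\mathcal R$, the resampled label and star, the advice, and the choices of Step 2. Then $\tilde M$ is fixed, $\sigma_v$ is uniform, and $X\sim\mu_{\sigma_v}$.

Define $\nu_i$ by (8) using $\tilde M$. Apply Lemma 10 to $f_{v,b}$, with $\mu=\mu_i$ and $\mu'=\nu_i$, where $i=\sigma_v$. In this application
$$|Z|=\sqrt{n\bar s(p-q)^2/q}\;\big|\langle\mathbf 1\{\sigma=i\}-\tilde M(i),\,g^{v,b}\rangle\big|.$$
After removing the conditioning, $\mathbb E|Z|\le C\zeta+o(1)$ and $\mathbb EZ^2\le C$.

Lemma 12 lets us exchange $\psi$ and $\bar\psi$ against bounded variables, including $\mathrm{Inf}_v\le K|\mathcal Y|$. The weight $\bar\psi$ is fixed under our conditioning. So (10), Lemma 10 and Hölder's inequality give
$$\Gamma\le\mathbb E\Big[\frac{\bar\psi}k\sum_{i,b}U(i,b)\,\mathbb E_{\nu_i}f_{v,b}\Big]+C\sqrt{\mathbb E[\psi\,\mathrm{Inf}_v]}+C\sqrt\zeta+o(1).\tag{12}$$

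**Step 5: Comparing with the tree.** Write $f_{v,b}=f_\circ\,\varphi_b(X)$, where $\varphi(X)$ is a probability vector on $\mathcal Y$. Put $\bar f=\mathbb E_{\mu_1}f_\circ\in[0,1]$. Since $f_\circ$ does not depend on $v$, the estimate of Step 3 gives
$$\mathbb E\,\mathbb E_{\nu_i}|f_\circ-\bar f|\le C/\sqrt n.$$
The first term on the right of (12) is therefore $\mathbb E[\bar\psi\bar f\,U\cdot J_\varphi]+o(1)$, where $J_\varphi(i,b)=\frac1k\mathbb E_{\nu_i}\varphi_b$.

Because $U\cdot J\le0$ on $\mathcal K_j$, Lemma 11 gives
$$U\cdot J_\varphi\le C\sqrt{\Delta_{j-1}(\tilde y')}+o(1),$$
where the distance is computed with the resampled labels. The original and resampled objects have the same joint law with $\mathcal R$. Using Lemma 12 once more, we obtain
$$\Gamma\le C\sqrt{\mathbb E[\psi\,\mathrm{Inf}_v]}+C\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sqrt{\Delta_{j-1}(y')}\Big]+C\sqrt\zeta+o(1).$$

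Choose $\zeta$ so that $C\sqrt\zeta\le\Gamma/4$. For large $n$, one of the first two terms is at least $\Gamma/4$. If it is the first, (7) gives (i). If it is the second, the bound $\Delta_{j-1}\le2$ gives (ii). ∎

### B. Proof of Theorem 1

By subsampling the input first, we may decrease $\eta$. By Lemma 7, we may then assume $a_t(s')\le a_t(s)+\delta/2$. Run $\mathcal A$ on $\mathbf G_0$. We prove the following stronger statement, for every event $\mathcal B$ determined by $(\mathbf G_{t+1},\pi_*)$:
$$\mathbb P(\mathcal B\cap\mathrm{Gain})\ge\gamma\quad\Longrightarrow\quad\mathbb E[\mathbf 1_{\mathcal B}\,\mathrm{ov}(\hat\pi)]\ge c.\tag{13}$$
The reduction will not depend on $\mathcal B$.

Regard $\mathcal A$ as a $([k],0)$-labeler. Every $J\in\mathcal K_t$ and $\phi\in S_k$ satisfy $\sum_bJ(\phi(b),b)\le a_t(s')$. So Gain implies $\Delta_t(y)\ge\delta/2$.

Apply Lemma 13 for $\ell=0,1,\dots,t-1$, each time to the labeler just constructed. The set $\mathcal K_0$ contains all laws with uniform first marginal. Thus every $y$ satisfies
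$$\Delta_0(y)\le\sum_i\Big|\frac{|\{x:\sigma_x=i\}|}n-\frac1k\Big|,$$
and the right side tends to zero in probability. Alternative (ii) cannot hold at all $t$ steps, so (i) holds for some $\ell$.

The reduction chooses $\ell$ uniformly, thins its input to $\mathbf G_{\ell+1}$, and runs the corresponding decoder. This proves (13) for a map $\hat\pi$ that need not be injective. The exponent of the running time depends only on $t$.

To obtain a permutation, keep one uniformly chosen element of each nonempty fiber of $\hat\pi$, and extend arbitrarily. Correctly mapped vertices lie in distinct fibers, whose sizes sum to at most $n$. By Cauchy–Schwarz, the expected new overlap is at least $\mathrm{ov}(\hat\pi)^2$. So (13) holds for the permutation with $c^2$ in place of $c$. Taking $\mathcal B$ to be the whole space proves the theorem. ∎

## Appendix C: Proof of Theorem 2

### A. Proof of Lemma 14

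Assume that $\pi_*$ is the identity and that $\kappa\le1/2$. Let $D$ be the left side of (4), let $H=G_1\cap G_2$, and let $F_\tau$ be the set of points moved by $\tau$. Define
$$W_0(\tau,\phi)=\sum_{u\in F_\tau}\sum_xA_{ux}B_{\tau(u)\phi(x)}.$$

We claim that there are constants $c_0,c_1>0$ and $\epsilon_0\in(0,1/3)$ such that, for any fixed $\zeta>0$, the following hold with probability $1-o(1)$.

1. Every vertex has degree at least $c_0D$ in $H$.
2. Every set $S$ with $|S|\le3\epsilon_0n$ spans at most $c_0D|S|/12$ edges of $H$.
3. If $|S|\ge\epsilon_0n$ and $|S'|\ge\kappa n$, then $\sum_{u\in S,\,x\in S'}H_{ux}\ge c_1Dn$.
4. All permutations $\tau,\phi$ satisfy $W_0(\tau,\phi)\le\zeta D(|F_\tau|+|F_\phi|)$.

Each degree in $H$ is $\mathrm{Bin}(n-1,D/n)$. Its lower tail at $c_0D$ is at most $\exp(-D(1-c_0\log(e/c_0)-o(1)))$. By (4), this is $o(1/n)$ for small $c_0$, which proves property 1.

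For the other properties, condition on $\sigma$. The edges of $H$ are then independent, with probabilities between $D/(\Lambda n)$ and $\Lambda D/n$. We use the bound $\mathbb P(Y\ge x)\le(e\,\mathbb EY/x)^x$ for sums of independent indicators.

Property 2 fails with probability at most
$$\sum_{1\le j\le3\epsilon_0n}\Big(\frac{en}j\Big)^j\Big(\frac{6e\Lambda j}{c_0n}\Big)^{c_0Dj/12},$$
which is $o(1)$ for small $\epsilon_0$. For property 3, each pair of sets fails with probability $e^{-\Omega(Dn)}$, and there are at most $4^n$ pairs.

For property 4, fix $\tau,\phi$ with $|F_\tau|+|F_\phi|=j\ge1$. There are at most $(j+1)n^j$ such pairs. A term of $W_0$ has $\{u,x\}=\{\tau(u),\phi(x)\}$ only if $x=\tau(u)$. These terms contribute at most $j\le\zeta Dj/8$.

There are at most $jn$ other terms, each with mean at most $s'^2(p\vee q)^2\le\Lambda D(p\vee q)/n$. A vertex pair occurs in at most four terms, so each term shares a pair with at most six others. The terms can therefore be split into seven classes of independent variables. The sum over one class exceeds $\zeta Dj/8$ with probability at most
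$$\big(8e\Lambda(p\vee q)/\zeta\big)^{\zeta Dj/8}\le n^{-3j}$$
for large $n$. A union bound proves property 4.

Now assume properties 1–4, with $\zeta<(c_0/6)\wedge(c_1/2)$. Let $\mathrm{ov}(\phi)\ge\kappa$, and let $\tau$ maximize $W(\cdot,\phi)$. Comparing $\tau$ with the identity gives
$$W_0(\tau,\phi)\ge\sum_{u\in F_\tau}\ \sum_{x\notin F_\phi}H_{ux}.\tag{14}$$
If $|F_\tau|\ge\epsilon_0n$, this contradicts properties 3 and 4. Hence $|F_\tau|<\epsilon_0n$.

Suppose next that $|F_\tau|>|F_\phi|/2$. Apply property 1, and property 2 with $S=F_\tau\cup F_\phi$. The right side of (14) is then at least $c_0D|F_\tau|/2$. The left side is at most $3\zeta D|F_\tau|$, a contradiction. So each iteration at least halves the number of errors.

Finally, every $\tau$ other than the identity satisfies
$$W(\tau,\tau)-W(\mathrm{id},\mathrm{id})\le2W_0(\tau,\tau)-\sum_{u\in F_\tau}\deg_H(u)\le(4\zeta-c_0)D|F_\tau|<0.$$
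This proves the uniqueness claim. ∎

### B. Proof of Theorem 2

If Appendix B requires a smaller $\eta$, subsample the input once and use that copy for all runs of the reduction. The correction of Lemma 14 uses the original input.

Let $\mathcal M_\gamma$ and $c_\gamma$ be the reduction and the constant in (13). Consider the event
$$\mathcal B_\gamma=\big\{\mathbb E[\mathrm{ov}(\mathcal M_\gamma)\mid\mathbf G_{t+1},\pi_*]<c_\gamma\big\}.$$
The conclusion of (13) fails for this event. Therefore $\mathbb P(\mathcal B_\gamma\cap\mathrm{Gain})<\gamma$, and
$$\mathbb P(\mathcal B_\gamma^c)\ge\mathbb P(\mathrm{Gain})-\gamma.$$
On $\mathcal B_\gamma^c$, each independent run has overlap at least $c_\gamma/2$ with probability at least $c_\gamma/2$.

Run $\mathcal M_{1/j}$ independently $n$ times for each $2\le j\le n$. The exponents of their running times depend only on $t$, so we can impose a common polynomial time limit that every fixed $j$ meets for large $n$. Apply $\lceil\log_2n\rceil+1$ correction steps to every output. Return the resulting permutation $\tau$ with the largest $W(\tau,\tau)$.

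By Lemma 14, for every fixed $j$, this returns $\pi_*$ with probability at least $\mathbb P(\mathrm{Gain})-1/j-o(1)$. Since $j$ is arbitrary, the theorem follows. ∎

## Appendix D: Proofs of Corollaries 3 and 4

We use the following bound [19, Theorem 1.3]. For binary broadcasting with edge correlation $\vartheta$ on a fixed tree, the squared total variation distance between the laws of the level-$t$ labels, given the two root labels, is at most $2\vartheta^{2t}$ times the size of that level.

For $k=2$, the shape of our tree is independent of the root label, and $\vartheta=(p-q)/(p+q)$. Averaging over the shape gives $a_t(s)\le\frac12+\lambda(s)^{t/2}$. If $\limsup\lambda(s)<1$, weak recovery therefore implies $\mathbb P(\mathrm{Gain})\to1$ for some fixed $t$ and $\delta$. Theorem 2 gives part 1 of Corollary 3.

For part 2, form the aligned union and apply [5, Theorems 2.2 and 2.9]. These give polynomial-time weak recovery in a two-community SBM with degrees $n^{o(1/\log\log n)}$ and signal-to-noise ratio at least a constant greater than one.

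In the setting of Corollary 4, the optimal single-graph accuracy equals $\lim_ta_t(s)$. This is [3] at and below the KS threshold, and [17] together with [18] above it. Choose $t$ so that $a_t(s)$ exceeds its limit by at most half the assumed improvement, and apply Theorem 1. ∎

## Appendix E: Proof of Theorem 5

Write $\lambda=\lambda(s)$ and take $t=1$ in the notation of Section III. By the proof of Lemma 9, the laws of the $G_1$-edges at a vertex under two different labels have Kullback–Leibler divergence at most $C\lambda$. The inequality $1-d_{\rm TV}\ge\frac12e^{-\mathrm{KL}}$ gives $e_*\ge e^{-C\lambda}$.

**Fixing the label permutation.** Run $\mathcal A$, and permute its labels to minimize the disagreements with advice of length $L$. Put $\epsilon=1-\mathrm{acc}(\mathcal A)$ and $\zeta=\delta/(32k)$. Except with probability $2k!\,e^{-2\zeta^2L}$, the chosen permutation has error at most $\epsilon+2\zeta$. Except with probability $e^{-\Omega(n)}$, every community has at least $n/(2k)$ vertices. On these events there are two cases.

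- If $\epsilon>1/(8k)$, then $\epsilon+2\zeta\le(1+\delta/2)\epsilon$.
- If $\epsilon\le1/(8k)$, every permutation other than the best has error at least $1/k-\epsilon>\epsilon+2\zeta$. So the best one is chosen.

Taking $L=\lceil C\lambda\rceil$ with $C$ large, the resulting labeler has expected error at most $(1-\delta/4)e_*$. Let $f_{v,i}(\mathbf G_1)$ be its smoothed probability of giving $v$ the label $i$. For uniform $v$,
$$\mathbb E[1-f_{v,\sigma_v}]\le(1-\delta/4)e_*.$$

**Removing the information in the second graph.** Let $\nu_i'$ have the same $Q_x$ as $\mu_i$, and let
$$R_x=\frac{q(1-\bar sQ_x)}{1-\bar sq}.$$
This law is admissible. Under it, the conditional law of the second bits of the star, given the first bits, does not depend on $i$.

Suppose that $v$ is not an advice vertex. Then $\frac1k\sum_i\mathbb E_{\nu_i'}(1-f_{v,i})$ is at least the least error achievable from $\sigma_{-v}$ and the $G_1$-edges at $v$. The average of that error is at least $e_*$, because $\bar s\le s'$. Lemma 10, with $Z=0$, now gives
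$$(1-L/n)e_*-(1-\delta/4)e_*\le e^{C\lambda}(\mathbb E\,\mathrm{Inf}_v)^{1/2}.$$
Hence $\mathbb E\,\mathrm{Inf}_v\ge e^{-C\lambda}$.

Since $k^L=e^{O(\lambda)}=n^{o(1)}$, (7) gives expected overlap at least $e^{-C\lambda}$. Converting the map into a permutation as in Appendix B only doubles $C$. ∎

## Appendix F: Proof of Theorem 6

**The reduction.** Run $\mathcal A$ on the input and call its output the *reference*. For every vertex $u$ of $G_1$ and $w$ of $G_2$, run $\mathcal A$ on $(G_1-u,G_2-w)$. Let $E_{u,w}$ be the set of vertices at which this output differs from the reference, after the best permutation of labels.

For each $w$, make three uniform choices:

1. Draw $j$ from $\{0,\dots,\lfloor\log_2n\rfloor\}$.
2. Draw $u$ from the vertices with $|E_{u,w}|\le j+1$.
3. Draw $\hat h(w)$ from $E_{u,w}\cup\{u\}$.

If there is no such $u$, choose $\hat h(w)$ arbitrarily.

When $w=\pi_*(u)$, the reduced pair is an instance on $n-1$ vertices. Its edge probabilities differ from the nominal ones for that size by a factor $1+O(1/n)$. This changes its law by $O(\log n/n)$ in Kullback–Leibler divergence, so $\mathcal A$ succeeds on it with probability $1-o(1)$.

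**Ambiguous vertices.** Put $d_0=\lfloor s\sqrt{\alpha\beta}\log m\rfloor$. Call $\sigma_{-v}$ *balanced* if all its community sizes are within $n^{2/3}$ of $m$. Call $v$ *ambiguous* if $\sigma_{-v}$ is balanced and, in $G_1$, the vertex $v$ has exactly $d_0$ neighbors in each of communities 1 and 2, and at most $d_0$ in every other community.

Let $d_i$ and $n_i$ be these neighbor counts and community sizes. The likelihood of $\sigma_v=i$ is proportional to
$$\Big(\frac{p(1-sq)}{q(1-sp)}\Big)^{d_i}\Big(\frac{1-sp}{1-sq}\Big)^{n_i}.$$
For ambiguous $v$, labels 1 and 2 are both within a factor $1+o(1)$ of the maximum. Given $G_1$ and $\sigma_{-v}$, every label therefore has probability at most $2/3$.

Let $P_\alpha$ and $P_\beta$ be the Poisson mass functions with means $s\alpha\log m$ and $s\beta\log m$. By Stirling's formula,
$$\varpi:=P_\alpha(d_0)P_\beta(d_0)=n^{-\theta+o(1)}.$$
Fix a balanced $\sigma_{-v}$. If $\sigma_v\in\{1,2\}$, then $v$ is ambiguous with probability $(1+o(1))\varpi$. Otherwise, that probability is at most $(1+o(1))(d_0+1)P_\beta(d_0)\varpi=o(\varpi)$.

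For distinct $v,v'$, condition on $\sigma$ and on whether $vv'\in G_1$. The two ambiguity events are then independent. Each has probability $O(\varpi)$, because replacing $d_0$ by $d_0-1$ changes the Poisson masses by bounded factors. Since $n\varpi\to\infty$, the number $N_{\rm amb}$ of ambiguous vertices satisfies
$$\mathbb EN_{\rm amb}^2\le C(n\varpi)^2.\tag{15}$$

**An ambiguous vertex is found.** For now, use the true labeling as the reference. Fix $v$ and put $w=\pi_*(v)$. Condition on $\pi_*$, $\sigma_{-v}$, $G_1$, $G_2-w$ and the coins of the runs that delete $w$. This fixes the outputs of all those runs. It reveals nothing about $\sigma_v$ beyond $G_1$ and $\sigma_{-v}$.

Suppose that $v$ is ambiguous and that the run deleting $(v,w)$ is correct. That run does not depend on the star or label of $v$, so this event has probability $(2/k+o(1))\varpi$.

Let $e_u$ be the number of errors of the run $(u,w)$ outside $v$, minimized over label permutations. It is fixed by the conditioning. The communities have linear size, so whenever $e_u\le\log_2n+2$, the best permutation is the same whether or not $v$ is counted.

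Put $N_j=|\{u:e_u\le j\}|$. Then $N_0\ge1$ and every $N_j\le n$. So there is a least $j\le\log_2n$ with $N_{j+1}\le2N_j$.

Call a vertex $u$ with $e_u\le j$ a *hit* if $v\in E_{u,w}\cup\{u\}$. The vertex $u=v$ is always a hit. Every other such run assigns $v$ a label fixed by the conditioning, and this label is wrong with probability at least $1/3$. The expected fraction of hits among these $N_j$ vertices is thus at least $1/3$. With probability at least $1/5$, it is at least $1/6$. When all of this occurs, call $v$ *good*.

For good $v$, every hit has $|E_{u,w}|\le j+1$, and at most $N_{j+1}\le2N_j$ vertices $u$ satisfy that inequality. If the reduction draws this $j$, it draws a hit with probability at least $1/12$. It then outputs $v$ with probability at least $1/(j+2)$. Thus each good vertex is identified with probability at least $c/\log^2n$.

The expected number of good vertices is at least $cn\varpi$. By (15) and Cauchy–Schwarz, the event that the actual reference is wrong contributes only $o(n\varpi)$ to this expectation. The reduction therefore identifies at least
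$$\frac{cn\varpi}{\log^2n}=n^{1-\theta-o(1)}$$
vertices in expectation. ∎
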